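# Decontamination in Polynomial Time: Unknown Noise Matrices, Recoverability, & Multiclass Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass linear classification when the labels pass through an unknown $k\times k$ noise matrix, or when the data come from $k$ unlabeled populations with unknown class proportions. Blanchard and Scott showed that such mixtures can be separated consistently if the matrix is *recoverable*, meaning that its inverse has no positive entry off the diagonal. Their estimators are not known to be efficient, and existing distribution-free learners must either be given the matrix or search for it in time exponential in $k^2$. We prove that recoverability suffices for polynomial time. Our algorithm learns both the classifier and the matrix, at a cost polynomial in the dimension, the number of classes, the inverse accuracy, and the norm of the inverse matrix. It needs no margin, no assumption on the feature distribution, and no bound on the fraction of wrong labels. The theorem holds under a broader dominance condition, which also covers sparse noise at every fixed rate below $1/2$ and random dense noise at rates up to $0.57$. The proof shows that a predictor which passes polynomially many tests cannot give two true classes positive weight throughout a region. Two rounds of slicing then locate a nearly pure region.

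## 1. A Word to the Reader

This paper draws on two literatures. One asks when several unlabeled mixtures determine the classes from which they are made. The other asks which classifiers can be fitted to noisy labels in polynomial time. With two classes the answers are easy to combine, because there are only two unknown proportions and one can try all values on a grid. With $k$ classes there are $k(k-1)$ unknowns, and the grid is too large.

Our thesis is that a sign condition introduced for the first question also answers the second, provided that the classes are linearly separable. The arguments use elementary probability and linear algebra. Beyond standard sample-size bounds, we import one tool, the Forster transform, which is stated in Section 3.

## 2. Introduction: Motivation and Key Questions

Suppose that each feature vector $\mathbf x\in\mathbb R^d$ belongs to one of $k$ classes, determined by the largest of $k$ linear scores. The class is never observed. We see a label whose distribution depends on the class through an unknown matrix $A$. The label may be the opinion of an unreliable annotator, or the name of the population from which $\mathbf x$ was collected. We ask two questions.

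- **Q.I** Can the classifier be learned in polynomial time under every distribution of $\mathbf x$?
- **Q.II** Can $A$ be estimated in polynomial time?

Earlier work follows two routes. The first starts from the matrix. If $A$ is known and well conditioned, its inverse converts noisy averages into clean ones, and a statistical query algorithm then answers Q.I [3, 8, 10, 15]. An unknown matrix can be guessed on a grid, as Kearns did for a single noise rate [15]. This raises the running time to a power of order $k^2$.

The second route starts from Q.II. Blanchard and Scott [2], and Katz-Samuels, Blanchard and Scott [14], gave consistent estimators for recoverable matrices. These optimize ratios of probabilities over a rich family of sets. Other methods estimate the noisy posterior and use its extreme values or its convex hull [4, 16, 17], or reduce the problem to selective classification [5]. In our setting a class is an intersection of $k-1$ halfspaces. To our knowledge, none of these steps was known to be possible in polynomial time under arbitrary distributions.

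We answer both questions affirmatively for all recoverable matrices (Theorem 4.13 and Corollary 4.15). This family has $k(k-1)$ free parameters. It includes matrices under which almost every label is wrong.

The main obstacle can be described in terms of a predictor $\mathbf p(\mathbf x)$ of the noisy label. The corresponding prediction of the true class is $\mathbf q=A^{-1}\mathbf p$. If $\mathbf q$ were nonnegative, linear separability would expose its errors through simple correlation tests. However, $\mathbf q$ can have negative entries, and without $A$ we cannot see where they occur. Calibrating $\mathbf p$ on a full grid would remove them, at a cost exponential in $k$.

We avoid that cost in two steps. First, the tests need only *two* entries of $\mathbf q$ to be positive on a region, whatever the other entries do. Second, for a recoverable matrix, we can list polynomially many regions such that one of them either has two positive entries or has an almost constant predictor. In the first case the predictor can be improved. In the second, either it can be improved or the region is nearly pure.

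Some restriction on $A$ is needed. Diakonikolas, Ma, Ren and Tzamos [8] proved a superpolynomial statistical query lower bound for three classes and a singular noise matrix. We do not settle the problem for every well-conditioned matrix. Section 4.5 gives the weaker guarantees that we can prove in that generality.

Section 3 defines the model. Section 4 develops the algorithm and its consequences. Section 5 places the techniques in context and lists what remains open.

## 3. Mathematical Setting

### 3.1. Notation

- Bold letters denote column vectors. The standard basis of $\mathbb R^k$ is $\mathbf e_1,\dots,\mathbf e_k$, the all-ones vector is $\mathbf 1$, and the probability simplex is $\Delta_k$.
- The indices $s,t$ refer to true classes, and $i,j$ to noisy labels.
- For a matrix, $\|\cdot\|_1$ is the largest absolute column sum and $\|\cdot\|_\infty$ is the largest absolute row sum.
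- A *region* $D$ is a set of feature vectors. Its *mass* is $\Pr(\mathbf x\in D)$, and its indicator is $\mathbb I_D$.
- The *prevalence* of a class is its mass.

### 3.2. Key Assumption

There are unknown vectors $\mathbf w_1,\dots,\mathbf w_k$ such that the class of $\mathbf x$ is

$$C(\mathbf x)=\arg\max_s\ \mathbf w_s\cdot\mathbf x,$$

with ties going to the smallest index. We call such a function a *linear classifier*. The last coordinate of $\mathbf x$ equals $1$, and the other coordinates are rationals with at most $L$ bits. The distribution of $\mathbf x$ is otherwise arbitrary.

### 3.3. Background Theory

**Definition 3.1 (Noisy Examples).** A *noise matrix* is a column-stochastic $k\times k$ matrix $A$, with columns $\mathbf a_1,\dots,\mathbf a_k$. The learner receives independent pairs $(\mathbf x,Y)$ with

$$\Pr(Y=j\mid\mathbf x)=A_{j,C(\mathbf x)}.$$

The *flip rate* of class $s$ is $1-A_{ss}$.

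We assume that $A$ is invertible and write $B=A^{-1}$. Setting $\mathbf u=\mathbf e_Y$ and $\mathbf c(\mathbf x)=\mathbf e_{C(\mathbf x)}$, we have

$$B\,\mathbb E[\mathbf u\mid\mathbf x]=\mathbf c(\mathbf x),\qquad \mathbf 1^{\mathsf T}B=\mathbf 1^{\mathsf T}.\tag{3.1}$$

**Definition 3.2 (Recoverability [2, 14]).** An invertible stochastic matrix is *recoverable* if every off-diagonal entry of its inverse is nonpositive.

**Example 3.3.** Let $\Theta$ be any column-stochastic matrix. Start a random walk at the true class. At each step, stop with probability $\rho$, and otherwise move according to $\Theta$. Report the final state as the label. Then

$$B=\rho^{-1}\bigl(I-(1-\rho)\Theta\bigr),$$

so $A$ is recoverable and $\|B\|_\infty\le(k+1)/\rho$. If $\Theta$ always moves to label $1$, every other class has flip rate $1-\rho$. Thus the most frequent label of a class need not be the correct one.

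The next lemma removes the need for a margin.

**Lemma 3.4 (Forster Features).** *Suppose that we can sample $\mathbf x$ conditioned on a region $D$. In time polynomial in $d$, $L$ and $\log(1/\delta)$, we can find a subspace $V\ne\{0\}$ and an efficiently computable, rational-valued map $\boldsymbol\phi$ such that, with probability at least $1-\delta$:*

*(a) $\boldsymbol\phi$ vanishes outside $V$, and $\|\boldsymbol\phi\|_2\le1$;*

*(b) for some invertible linear map $T:V\to V$, each $\boldsymbol\phi(\mathbf x)$ with $\mathbf x\in V$ is a positive multiple of $T\mathbf x$;*

*(c) $\mathbb E[(\mathbf v\cdot\boldsymbol\phi)^2\mid D]\ge1/(16d)$ for every unit vector $\mathbf v\in V$.*

*Proof.* We use the following theorem of Diakonikolas, Kane and Tzamos [7]; see also [9]. Given finitely many nonzero rational vectors in $\mathbb R^d$, one can compute in polynomial time a nonzero subspace $V$ and an invertible map $T:V\to V$ with two properties. At least a fraction $\dim(V)/d$ of the vectors lie in $V$. Among those vectors, the second-moment matrix of $T\mathbf x/\|T\mathbf x\|_2$ is at least $I/(2\dim V)$ on $V$.

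Apply this theorem to a sample from $D$. For every unit $\mathbf v\in V$, the function

$$\mathbb I_V(\mathbf x)\,(\mathbf v\cdot T\mathbf x)^2/\|T\mathbf x\|_2^2$$

has empirical mean at least $1/(2d)$. It takes values in $[0,1]$, and each of its superlevel sets is defined by two quadratic inequalities. Such sets have VC dimension $O(d^2)$. Uniform convergence, integrated over the level, shows that polynomially many samples make the true mean at least $1/(4d)$.

On $V$, let $\boldsymbol\phi(\mathbf x)$ be $T\mathbf x$ divided by the least integer power of two that is at least $\|T\mathbf x\|_2$. This loses at most a further factor of four. ∎

## 4. Learning with an Unknown Noise Matrix

### 4.1. Dominance

The algorithm slices the values of its predictor along a fixed list of directions. A *dictionary* is a known set $\mathcal F\subset[-1,1]^k$ of $N$ rational vectors that includes $\mathbf e_1,\dots,\mathbf e_k$. We let $L$ bound their bit length as well. The *standard dictionary* contains only the basis vectors.

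**Definition 4.1 (Dominance).** Let $\kappa\ge k$ be an integer. The matrix $A$ is *$\kappa$-dominant* for $\mathcal F$ if $\|B\|_\infty\le\kappa$ and

$$B=GF+\mathbf g\mathbf 1^{\mathsf T},\tag{4.1}$$

where the rows $\mathbf f_1,\dots,\mathbf f_k$ of $F$ belong to $\mathcal F$, the vector $\mathbf g$ is arbitrary, and $\|G\|_\infty\le\kappa$. We also require weights $\lambda_s\ge0$ with $\sum_s\lambda_s\le\kappa$ such that

$$\lambda_t|G_{tt}|-\sum_{s\ne t}\lambda_s|G_{st}|\ge1\qquad\text{for every }t.\tag{4.2}$$

The learner is given $\kappa$ and $\mathcal F$. It is not given $F$, $G$, $\mathbf g$ or the weights.

**Lemma 4.2 (Recoverable Matrices Are Dominant).** *A recoverable noise matrix is $\kappa$-dominant for the standard dictionary whenever $\kappa\ge\max(k,\|B\|_\infty)$.*

*Proof.* Take $F=I$, $G=B$, $\mathbf g=\mathbf 0$ and $\lambda_s=1$. By (3.1), each column of $B$ sums to one. Its off-diagonal entries are nonpositive, so (4.2) holds with equality. ∎

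### 4.2. Testing a Predictor

Fix a rational resolution $\omega\in(0,1)$, to be chosen in the proof of Theorem 4.13. Set

$$\beta=\frac{\omega}{4\kappa^3},\qquad h=\frac{\beta}{3\kappa},\qquad \mu_1=\frac{\omega h}{18N},\qquad \mu=\frac{\mu_1h}{18N},\qquad \tau=\frac{\beta^2\mu}{64\kappa^2d^2}.\tag{4.3}$$

In particular, $\tau\le\mu\le\mu_1/2$ and $\kappa\tau/\mu\le h\le\omega/4$.

**On Estimation.** Every mass or expectation used by the algorithm is estimated from fresh examples to within $\tau/4$. Until the proof of Theorem 4.13, we assume that all estimates and all calls to Lemma 3.4 succeed. We assume throughout that $\|B\|_\infty\le\kappa$ and $k\le\kappa$.

A *predictor* is a map $\mathbf x\mapsto\mathbf p(\mathbf x)\in\Delta_k$. For the analysis only, we define

$$\mathbf q=B\mathbf p,\qquad \mathbf r=\mathbf c-\mathbf q.$$

**Definition 4.3 (Passing Region).** Let $D$ have mass at least $\mu$, and let $\boldsymbol\phi$ be its Forster features. The *tests* of $D$ are the functions

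$$\mathbb I_D,\qquad \mathbb I_D\,p_i\phi_a,\qquad \mathbb I_D\,p_i\phi_a\phi_b\qquad(i\le k;\ a,b\le d).$$

The region *passes* if $|\mathbb E[(u_j-p_j)\psi]|\le\tau$ for every label $j$ and every test $\psi$.

Each test takes values in $[-1,1]$ and can be evaluated without $A$. By (3.1), a passing region satisfies $|\mathbb E[r_s\psi]|\le\kappa\tau$ for every class $s$ and every test. Taking $\psi=\mathbb I_D$ gives

$$\bigl|\Pr(C=s\mid D)-\mathbb E[q_s\mid D]\bigr|\le\kappa\tau/\mu\le h.\tag{4.4}$$

**Lemma 4.4 (Two-Class Exclusion).** *If $D$ passes, then at most one class $s$ satisfies $q_s\ge\beta$ everywhere on $D$.*

*Proof.* Suppose that $q_s,q_t\ge\beta$ on $D$, with $s<t$. For a unit vector $\mathbf v\in V$, put $\zeta=\mathbb I_D\,\mathbf v\cdot\boldsymbol\phi$. Then $|\zeta|\le1$, and Lemma 3.4(c) gives

$$\mathbb E[q_sq_t\zeta^2]\ge\frac{\beta^2\mu}{16d}=4\kappa^2d\tau.\tag{4.5}$$

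Expand $q_t$ in the coordinates of $\mathbf p$, and $\zeta$ in the coordinates of $\boldsymbol\phi$. Since $\|\mathbf v\|_1\le\sqrt d$, we obtain

$$|\mathbb E[r_sq_t\zeta]|\le\kappa^2d\tau,\qquad|\mathbb E[r_sq_t\zeta^2]|\le\kappa^2d\tau.\tag{4.6}$$

The same bounds hold with $s$ and $t$ exchanged.

First suppose that $\mathbf w_s-\mathbf w_t$ is orthogonal to $V$. The tie-breaking rule then excludes class $t$ from $V$, so $r_t=-q_t$ there. For any $\mathbf v$, (4.6) gives $\mathbb E[q_sq_t\zeta^2]\le\kappa^2d\tau$, contradicting (4.5).

Otherwise, Lemma 3.4(b) lets us choose $\mathbf v$ so that $\zeta$ has the sign of $(\mathbf w_s-\mathbf w_t)\cdot\mathbf x$ on $D\cap V$. Thus $\zeta\ge0$ on class $s$ and $\zeta\le0$ on class $t$. Because $q_s$ and $q_t$ are positive on $D$, we have pointwise

$$(c_sq_t-c_tq_s)\zeta=(c_sq_t+c_tq_s)|\zeta|\ge(c_sq_t+c_tq_s)\zeta^2.$$

Substitute $\mathbf c=\mathbf q+\mathbf r$. The terms $q_sq_t$ cancel on the left, leaving

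$$(r_sq_t-r_tq_s)\zeta-(r_sq_t+r_tq_s)\zeta^2\ge2q_sq_t\zeta^2.$$

By (4.6), the left side has expectation at most $4\kappa^2d\tau$. By (4.5), the right side has expectation at least $8\kappa^2d\tau$. This is a contradiction. ∎

**Key Remark 4.5.** The lemma places no condition on the other $k-2$ entries of $\mathbf q$. The learner also need not know which two classes are involved, or which region has the stated property. It is enough that such a region appears somewhere in a short list.

### 4.3. Locating Pure Regions

For $\mathbf f\in\mathcal F$, the *level* of $\mathbf x$ in direction $\mathbf f$ is $\lfloor\mathbf f\cdot\mathbf p(\mathbf x)/h\rfloor$. Each direction has at most $3/h$ possible levels.

**Construction 4.6 (Trimming).** Let $R$ be a region and let $m\in\{\mu,\mu_1\}$. Start with $S=R$. For each pair of a direction and a level that has not been discarded, estimate the mass of the points of $S$ at that level. If some estimate is below $2m$, discard that pair and delete those points from $S$. Repeat, with new estimates, until no pair is discarded.

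Each deletion removes mass at most $3m$, and there are at most $3N/h$ pairs. The total loss is therefore at most $9Nm/h$. Each surviving pair defines a *slice* of $S$, namely the points of $S$ at that level. Every slice has mass at least $m$. Q.E.F.

**Definition 4.7 (Widths).** Let $S$ be a trimmed region of positive mass. If its lowest and highest surviving levels in direction $\mathbf f$ are $n_-$ and $n_+$, its *width* in that direction is $h(n_+-n_-+1)$. The region is *narrow* if its width in each direction $\mathbf e_j$ is at most $\omega$.

If the width in direction $\mathbf f$ is $\pi$, then $\mathbf f\cdot\mathbf p$ varies by at most $\pi$ on $S$. Its value anywhere on the highest slice, minus its value anywhere on the lowest slice, is at least $\pi-2h$.

**Lemma 4.8 (Narrow Regions Are Pure).** *If a narrow region $S$ passes, then some class has conditional probability at least $1-3\kappa^2\omega$ on $S$.*

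*Proof.* Each $q_s$ varies by at most $\kappa\omega$ on $S$. By Lemma 4.4, every class with at most one exception has $q_s<\beta$ at some point of $S$. For each such class, (4.4) gives

$$\Pr(C=s\mid S)\le\beta+\kappa\omega+h\le3\kappa\omega.$$

Sum this bound over $k-1$ of these classes. ∎

Dominance enters through the following lemma.

**Lemma 4.9 (A Positive Slice).** *Let $A$ be $\kappa$-dominant. Let $S$ be a trimmed region of positive mass that is not narrow, and suppose that all its slices pass. Then there is a class $s$ such that:*

*(a) $S$ has more than one slice in direction $\mathbf f_s$;*

*(b) $q_s\ge\beta$ everywhere on one of those slices.*

*Proof.* Let $\pi_t$ be the width of $S$ in direction $\mathbf f_t$, and let $\bar\pi=\sum_t\pi_t$. Since $\mathbf 1\cdot\mathbf p=1$, (4.1) implies

$$q_s(\mathbf x)-q_s(\mathbf x')=\sum_tG_{st}\,\mathbf f_t\cdot\bigl(\mathbf p(\mathbf x)-\mathbf p(\mathbf x')\bigr).\tag{4.7}$$

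Hence each $q_s$ varies by at most $\kappa\bar\pi$ on $S$. Each coordinate of $\mathbf p=A\mathbf q$ therefore varies by at most $k\kappa\bar\pi\le\kappa^2\bar\pi$. As $S$ is not narrow, some coordinate varies by at least $\omega-2h\ge\omega/2$. It follows that

$$\bar\pi\ge\omega/(2\kappa^2)=2\kappa\beta.$$

Define $\gamma_s=|G_{ss}|\pi_s-\sum_{t\ne s}|G_{st}|\pi_t$. Exchanging the order of summation and using (4.2), we find

$$\sum_s\lambda_s\gamma_s=\sum_t\pi_t\Bigl(\lambda_t|G_{tt}|-\sum_{s\ne t}\lambda_s|G_{st}|\Bigr)\ge\bar\pi.$$

So some class $s$ has $\gamma_s\ge\bar\pi/\kappa\ge2\beta$. For this class, $\pi_s\ge2\beta/\kappa=6h$, which proves (a).

Let $D$ and $D'$ be the extreme slices in direction $\mathbf f_s$, named so that $G_{ss}\mathbf f_s\cdot\mathbf p$ is larger on $D$. For all $\mathbf x\in D$ and $\mathbf x'\in D'$, (4.7) gives

$$q_s(\mathbf x)-q_s(\mathbf x')\ge|G_{ss}|(\pi_s-2h)-\sum_{t\ne s}|G_{st}|\pi_t\ge2\beta-2\kappa h.$$

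Average over $\mathbf x'\in D'$. By (4.4), $\mathbb E[q_s\mid D']\ge-h$. Therefore $q_s(\mathbf x)\ge2\beta-3\kappa h=\beta$ for every $\mathbf x\in D$. ∎

Lemma 4.9 turns an average bound on one slice into a pointwise bound on the opposite slice. We now apply it twice.

**Construction 4.10 (Audit).** Fix a predictor, and let $R$ be the whole feature space. While the estimated mass of $R$ is at least $2\omega$, do the following.

1. Trim $R$ with threshold $\mu_1$, obtaining $S$.
2. Trim each slice $D$ of $S$ with threshold $\mu$, obtaining $S_D$.
3. Estimate $\mathbb E[(u_j-p_j)\psi]$ for every $j$ and every test of every $D$, every $S_D$, and every slice of every $S_D$. If an estimate exceeds $3\tau/4$ in absolute value, stop and report this *violation*.
4. If no $S_D$ is narrow, stop and report a *stall*. Otherwise, record one narrow $S_D$ as a *cell* and remove it from $R$.

Inside the loop, $R$ has mass at least $\omega$. By (4.3), step 1 loses at most $\omega/2$, and each trimming in step 2 loses at most $\mu_1/2$. Thus $S$ has positive mass, and every region tested in step 3 has mass at least $\mu$. If there is no violation, all these regions pass.

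The cells are disjoint and have mass at least $\mu$, so there are at most $1/\mu$ of them. If the loop ends normally, they cover all but $3\omega$ of the mass. Q.E.F.

**Proposition 4.11 (No Stalls).** *If $A$ is $\kappa$-dominant, the audit never stalls.*

*Proof.* Suppose that step 4 is reached. If $S$ is narrow, then so is every $S_D$. Otherwise, Lemma 4.9 gives a class $s$ and a slice $D$ in direction $\mathbf f_s$ on which $q_s\ge\beta$. We claim that $S_D$ is narrow.

If it is not, apply Lemma 4.9 to $S_D$. We obtain a class $t$ and a slice of $S_D$ on which $q_t\ge\beta$. Moreover, $S_D$ has more than one slice in direction $\mathbf f_t$. It has only one slice in direction $\mathbf f_s$, so $t\ne s$. We have found a passing region on which both $q_s$ and $q_t$ are at least $\beta$, contrary to Lemma 4.4. ∎

### 4.4. Estimating the Classifier and the Matrix

**Construction 4.12 (Improving the Predictor).** Start with $\mathbf p=\mathbf 1/k$ and run the audit. If it reports a violation $(j,\psi)$, the true correlation has magnitude at least $\tau/2$ and has the same sign as its estimate. Using this sign, replace $\mathbf p$ by the pointwise Euclidean projection of

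$$\mathbf p\pm(\tau/2)\,\psi\,\mathbf e_j$$

onto $\Delta_k$. Then discard the cells and start a new audit.

Projection does not increase the distance to $\mathbf u\in\Delta_k$. Each update therefore decreases $\mathbb E\|\mathbf u-\mathbf p\|_2^2$ by at least

$$2(\tau/2)^2-(\tau/2)^2=\tau^2/4.$$

This expectation lies in $[0,2]$, so there are at most $8/\tau^2$ updates. Q.E.F.

**Theorem 4.13 (Learning with an Unknown Noise Matrix).** *Let $A$ be $\kappa$-dominant for a dictionary of size $N$, and let $\varepsilon,\delta\in(0,1/2)$. There is an algorithm that uses only noisy examples, runs in time*

$$\operatorname{poly}(d,L,N,\kappa,1/\varepsilon,1/\delta),$$

*and returns a linear classifier $\hat C$ and vectors $\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_k$. With probability at least $1-\delta$, there is a permutation $\sigma$ such that:*

*(a) $\Pr\bigl(\hat C(\mathbf x)\ne\sigma(C(\mathbf x))\bigr)\le\varepsilon$;*

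*(b) $\|\hat{\mathbf a}_{\sigma(s)}-\mathbf a_s\|_\infty\le\varepsilon$ for every class $s$ of prevalence at least $\varepsilon$.*

*The algorithm can make $\sigma$ the identity under either of two promises: (i) $A$ is recoverable and every class has prevalence at least $\varepsilon$; or (ii) every flip rate is at most $1/2-\varepsilon$.*

*In particular, for recoverable $A$ the running time is polynomial in $d$, $L$, $k$, $1/\varepsilon$, $1/\delta$ and a given bound on $\|A^{-1}\|_\infty$.*

*Proof.* Linear classifiers have Natarajan dimension at most $dk$. Hence there is an $n=\operatorname{poly}(d,k,1/\varepsilon,\log(1/\delta))$ such that, with probability at least $1-\delta/3$, every linear classifier consistent with $n$ clean examples has error at most $\varepsilon$ [20, Chapter 29]. We may take $\varepsilon$ and $\delta$ to be rational. Set

$$\varepsilon_0=\min\Bigl\{\frac\varepsilon2,\ \frac{\delta}{3n},\ \frac1{5\kappa^3}\Bigr\},\qquad\omega=\frac{\varepsilon_0}{6\kappa^2},$$

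and run Construction 4.12. By Proposition 4.11, its last audit ends normally.

*Grouping the cells.* By Lemma 4.8, each cell has a majority class $s$ of conditional probability at least $1-3\kappa^2\omega$. Let $\tilde a_j$ be $h$ times the lowest surviving level of the cell in direction $\mathbf e_j$. On the cell, $p_j$ is within $\omega$ of $\tilde a_j$. The conditional means of $p_j$ and $u_j$ differ by at most $\tau/\mu\le\omega$. The conditional mean of $u_j$ is within $3\kappa^2\omega$ of $A_{js}$. Therefore

$$\|\tilde{\mathbf a}-\mathbf a_s\|_\infty\le\varepsilon_0.\tag{4.8}$$

For $s\ne t$, the identity $B(\mathbf a_s-\mathbf a_t)=\mathbf e_s-\mathbf e_t$ gives $\|\mathbf a_s-\mathbf a_t\|_\infty\ge1/\kappa$. Since $\varepsilon_0<1/(4\kappa)$, two cells have the same majority class exactly when their vectors $\tilde{\mathbf a}$ are within $1/(2\kappa)$. Group the cells by this rule. Give the groups distinct names in $\{1,\dots,k\}$, and use one vector from each group as its column estimate.

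Label each point by its group, and label uncovered points arbitrarily. Up to a permutation $\sigma$, this rule has error at most $3\omega+3\kappa^2\omega\le\varepsilon_0$. The same sum bounds the prevalence of any class that is not the majority class of a cell. Together with (4.8), this proves (b).

*Naming the groups.* Under promise (ii), each vector $\tilde{\mathbf a}$ has exactly one entry above $1/2$, and its position is the true class. Under promise (i), there are $k$ groups. Form the matrix whose columns are their vectors. Up to column order, it is within $k\varepsilon_0$ of $A$ in $\|\cdot\|_\infty$. It is therefore invertible, and up to row order its inverse is within

$$\frac{\kappa^2k\varepsilon_0}{1-\kappa k\varepsilon_0}\le\frac14$$

of $B$. The diagonal entries of $B$ are at least one, and the others are nonpositive. So the row belonging to each group has exactly one entry above $1/2$, and its position is the true class.

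*Obtaining a linear classifier.* Label $n$ fresh points by the rule above. With probability at least $1-n\varepsilon_0\ge1-\delta/3$, all these labels equal $\sigma(C(\mathbf x))$. The labeled points are then strictly separable, because a small change in the coefficients of the constant coordinate reproduces the tie-breaking rule. Linear programming finds a consistent linear classifier, which proves (a).

*Cost.* The reciprocals of all parameters in (4.3) are polynomially bounded. So are the numbers of updates, cells, trimming steps and tests. Each tested region has mass at least $\mu$ and can be sampled by rejection. Hoeffding's inequality and a union bound make all estimates and Forster calls succeed with probability at least $1-\delta/3$.

Membership in a region is decided from the levels of the current predictor and the stored lists of discarded pairs. The predictor is evaluated by replaying its updates in order. Each update is piecewise affine in the previous value of $\mathbf p$, so it adds only polynomially many bits to a common denominator. The total time is therefore polynomial. The last assertion of the theorem follows from Lemma 4.2. ∎

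**Remark 4.14.** Dominance is used only to exclude stalls. For any noise matrix with $\|A^{-1}\|_\infty\le\kappa$, with probability at least $1-\delta$ the algorithm either reports a stall or satisfies (a) and (b).

### 4.5. Impure Populations and Other Noise Matrices

We first return to the formulation of Blanchard and Scott.

**Corollary 4.15 (Decontamination).** *Let $P_s$ be any distribution on class $s$. Suppose that we can sample the populations*

$$Q_j=\sum_sM_{js}P_s,\qquad j=1,\dots,k,$$

*where $M$ is an unknown recoverable row-stochastic matrix. Let $K$ be a given integer bound on the absolute entries of $M^{-1}$. In time $\operatorname{poly}(d,L,k,K,1/\varepsilon,1/\delta)$, with probability at least $1-\delta$, we can:*

*(a) find a linear classifier with error at most $\varepsilon$ under every $P_s$;*

*(b) estimate every entry of $M$ to within $\varepsilon$;*

*(c) build a rejection sampler for each $P_s$ with total variation error at most $\varepsilon$.*

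*Proof.* Choose $Y$ uniformly and draw $\mathbf x$ from $Q_Y$. Class $s$ has prevalence $m_s=k^{-1}\sum_jM_{js}$. The identity $\sum_j(M^{-1})_{sj}M_{js}=1$ gives $m_s\ge1/(kK)$. By Bayes' rule, $(\mathbf x,Y)$ is a noisy example with

$$A_{js}=\frac{M_{js}}{km_s},\qquad B=\operatorname{diag}(km_1,\dots,km_k)\,(M^{-1})^{\mathsf T}.$$

Thus $A$ is recoverable and $\|B\|_\infty\le k^2K$. Apply Theorem 4.13 under promise (i), with accuracy $\varepsilon'=\varepsilon/(2kK)$.

The error under $P_s$ is at most $\varepsilon'/m_s\le\varepsilon/2$, which proves (a). The same bound holds under each $Q_j$, so the frequency of $\hat C=s$ in that population gives (b). For (c), accept a point when $\hat C(\mathbf x)=s$. The events $\{C=s\}$ and $\{\hat C=s\}$ differ in mass at most $\varepsilon'$, so their conditional distributions are within $\varepsilon'/m_s$ in total variation. ∎

The standard dictionary also handles matrices that are not recoverable.

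**Example 4.16 (Background Noise).** If $A$ is dominant, then so is $A'=\rho A+(1-\rho)\mathbf v\mathbf 1^{\mathsf T}$, for any unknown $\mathbf v\in\Delta_k$ and any $\rho\in(0,1]$. Indeed,

$$(A')^{-1}=\rho^{-1}\bigl(B-(1-\rho)B\mathbf v\mathbf 1^{\mathsf T}\bigr).$$

The last term is absorbed by $\mathbf g$, and $\kappa$ grows by a factor $O(k/\rho)$.

For instance, $A$ may be any matrix with flip rates at most $\eta<1/3$. Write $A=(I+Z)\Lambda$, where $\Lambda$ is its diagonal part. Then $\|Z\|_1\le\eta/(1-\eta)$, and the Neumann series gives $\|\Lambda B-I\|_1\le\eta/(1-2\eta)$. Hence (4.2) holds with $G=B$ and $\lambda_s=A_{ss}/(1-3\eta)$.

**Example 4.17 (Random Dense Noise).** Let $A=(1-\eta)I+\eta\Theta$, where the columns of $\Theta$ are independent and uniform on $\Delta_k$. Fix $\eta<e/(e+2)\approx0.576$. We claim that $A$ is $O(k)$-dominant with probability tending to one as $k\to\infty$.

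Put $Z=\Theta-\mathbf 1\mathbf 1^{\mathsf T}/k$. Each column of $\Theta$ is a normalized vector of independent unit exponential variables, whose mean absolute deviation is $2/e$. Exponential concentration gives $\|Z\|_1=2/e+o(1)$ and bounds all entries of $Z$ by $O(k^{-1}\log k)$.

Given column $s$, the terms $Z_{jt}Z_{ts}$ with $t\ne s$ are independent and centered, and each $kZ_{jt}$ has bounded subexponential norm. Bernstein's inequality and a union bound therefore show that all entries of $Z^2$ are $O(k^{-3/2}\log^2k)$. Thus $\|Z^2\|_1=o(1)$.

Let $\theta=\eta/(1-\eta)$ and $G=(1-\eta)^{-1}(I+\theta Z)^{-1}$. Then (4.1) holds with $F=I$ and $\mathbf g=-(\eta/k)G\mathbf 1$. The identity

$$(I+\theta Z)^{-1}=(I-\theta Z)(I-\theta^2Z^2)^{-1}$$

gives $\|(1-\eta)G-I\|_1\le2\theta/e+o(1)$. This is bounded below one, so equal weights of constant size satisfy (4.2). Both $\|G\|_\infty$ and $\|B\|_\infty$ are $O(k)$.

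Larger dictionaries let us use a rough inverse of $A$. Its required accuracy does not depend on $d$ or $\varepsilon$, and its rows may be hidden among other vectors.

**Lemma 4.18 (A Rough Inverse Suffices).** *Suppose that $\|HA-I\|_1\le1/3$ and that the rows of $H/K$ belong to $\mathcal F$, for an integer $K\ge1$. Then $A$ is $2k^2K$-dominant for $\mathcal F$.*

*Proof.* Take $F=H/K$, $G=K(HA)^{-1}$ and $\mathbf g=\mathbf 0$. The Neumann series gives $\|G/K-I\|_1\le1/2$, so the weights $\lambda_s=2/K$ satisfy (4.2). Also $\|G\|_\infty\le2kK$ and $\|B\|_\infty\le k\|G\|_\infty$. ∎

**Corollary 4.19.** *Conclusions (a) and (b) of Theorem 4.13 can be obtained in each of the following settings.*

*(a) Fix $\eta<1/2$ and an integer $b$. If all flip rates are at most $\eta$ and each row of $A$ has at most $b$ nonzero off-diagonal entries, in unknown positions, then polynomial time suffices.*

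*(b) If $A$ is any invertible noise matrix with $|B_{sj}|\le K$ for a given integer $K$, then time $(kK)^{O(k)}\operatorname{poly}(d,L,1/\varepsilon,1/\delta)$ suffices.*

*(c) In setting (b), suppose that each class has prevalence at least $1/K$ and that the true classes of $\operatorname{poly}(k,K,\log(1/\delta))$ random examples are revealed. Then time $\operatorname{poly}(d,L,k,K,1/\varepsilon,1/\delta)$ suffices.*

*Proof.* Rounding each entry of a matrix to the nearest multiple of $1/(3k)$ changes its product with $A$ by at most $1/6$ in $\|\cdot\|_1$.

For (a), note that $\|I-A\|_1\le2\eta$. Choose a constant $\ell$ with $(2\eta)^\ell\le1/6$. The matrix $H_0=\sum_{n=0}^{\ell-1}(I-A)^n$ satisfies $H_0A=I-(I-A)^\ell$, so its rounding $H$ satisfies $\|HA-I\|_1\le1/3$. The entries of $H$ are bounded by $\ell$, and each row has at most $m=1+b+\dots+b^{\ell-1}$ nonzero entries. Let $\mathcal F$ consist of all vectors in $[-1,1]^k$ with at most $m$ nonzero entries, each a multiple of $1/(3k\ell)$. Then $N\le(7k^2\ell)^m$, and Lemma 4.18 applies.

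For (b), let $H$ be the rounding of $B$. Use all $(6kK+1)^k$ vectors in $[-1,1]^k$ whose entries are multiples of $1/(3kK)$.

For (c), the revealed examples give an estimate $\tilde A$ with $\|\tilde A-A\|_1\le1/(4kK)$, with probability at least $1-\delta/2$. Then $\|B\tilde A-I\|_1\le1/4$. Hence $H=\tilde A^{-1}$ exists, satisfies $\|HA-I\|_1\le1/3$, and has entries bounded by $2kK$. Add the rows of $H/(2kK)$ to the standard dictionary. ∎

## 5. Discussion

### 5.1. Relation to Earlier Work

Recoverability and its statistical theory are due to [2, 14]. That theory allows overlapping classes, so its scope is wider than ours. Our contribution is a polynomial-time algorithm for linearly separable classes. Relative to the known-matrix algorithms discussed in [8], we remove the knowledge of $A$ and keep a polynomial dependence on its conditioning. Recent robust multiclass learners [6] tolerate more general corruption, but assume Gaussian features.

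Several ingredients are borrowed. For two classes, extreme level sets of the likelihood ratio of two impure populations isolate single classes and reveal the mixing proportions [18, 19]. Our slices play this role, although one slice certifies only that one class has positive weight. Construction 4.12 is the standard multicalibration update [12], and tests that are polynomial in the prediction appear in [11]. The Forster transform replaces a margin as it does in [7, 9]. Estimating a noise matrix from trusted examples is also a familiar method [13]. Corollary 4.19(c) shows that their number can be independent of both the dimension and the target error.

The steps that we believe to be new are Lemma 4.4, Lemma 4.9, and their combination in Proposition 4.11.

### 5.2. Connection to Matrix Theory

For the standard choice $F=I$ and $\mathbf g=\mathbf 0$, condition (4.2) says that $A^{-1}$ is a nonsingular H-matrix. Recoverability is the special case in which it is an M-matrix [1]. Both properties survive transposition and positive diagonal scaling. This explains why the same condition serves for label noise and for impure populations, which are related by Bayes' rule. For a general H-matrix the weights in (4.2) may be large, and they enter the running time through $\kappa$. For a recoverable noise matrix they can all equal one.

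### 5.3. Limitations and Open Questions

We have not proved that polynomial time suffices for every well-conditioned noise matrix, or for every dense matrix with flip rates below $1/2$. Without dominance, each $q_s$ may be negative on a small part of every slice, and Lemma 4.4 no longer applies. By Remark 4.14, the remaining difficulty is to exclude stalls.

We have made no attempt to reduce the degree of the polynomial in Theorem 4.13, and it is large. Finally, Lemma 4.4 uses exact linear separability. An extension to overlapping classes, such as those of a softmax model, would require a different inequality.
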